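# Ensemble learning of perceptrons from reordered examples; approach to the Bayes error for quantized teachers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an ensemble of $K$ linear perceptrons that each pass once through the same $tN$ Gaussian examples in dimension $N$ and are averaged only at the end. Their orders of presentation may differ but do not depend on the data. The teacher is a linear perceptron whose output is reported through finitely many informative labels with log-concave likelihoods, for example its sign. The students start from zero and use Lipschitz rules that depend on time, the label and their own output. In the limit $N\to\infty$ at fixed $K$ and $t$, we prove two results. First, the error of the best ensemble tends to that of Bayesian batch learning as $K\to\infty$, although the students never communicate. Second, its excess error is $\exp[-(\log K)^{1/2+o(1)}]$. The convergence is this slow because the smoothed likelihood of a single label has a complex zero.

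## I. INTRODUCTION

Ensemble methods such as bagging [1] combine separately trained machines, and statistical mechanics can measure the gain [2]. Hara and Okada [3] solved the on-line dynamics of $K$ linear perceptrons that differ only in their initial vectors. For homogeneous initial vectors, averaging removes half of the error, up to a correction of order $1/K$. Urbanczik [4] and Miyoshi, Hara and Okada [5] treated teachers that report only a sign. Urbanczik found that an ensemble does not improve on an optimized single student. For the sign teacher, the best single student has classification error about $0.88/t$ for large $t$ [6], twice the Bayes value $0.442/t$ [7].

In these on-line models all students receive the examples in one common order. We ask what happens without this restriction. Can students that read the data once, and never communicate, be averaged into a Bayes-optimal batch learner? If so, how many are needed?

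For the quantized teachers and Lipschitz rules of Sec. II, the answer to the first question is yes. For large $K$, the least possible excess over the Bayes error lies between

$$\exp\big(-C\sqrt{\log K}\big)\qquad\text{and}\qquad \exp\big(-c\sqrt{\log K}/(\log\log K)^3\big).$$

The closest work we know on orders and averaging concerns least squares, where the dynamics is linear. Lok, Sonthalia and Rebrova [8] analyze the iterate averaged over all orders of the mini-batches. De Sa *et al.* [9] compare shuffling schemes for a single learner. Yang, Miao and Bordelon [10] study multi-epoch ensembles of random-feature models. For nonlinear labels, Bayesian message passing is optimal among first-order methods [11,12], but it rereads the data at every iteration and uses the result of the previous one.

Several of our tools are borrowed. Tree expansions of iterative algorithms appear in [13,14]. Our orthogonality relation (8) is a form of the optimality results in [11,12]. The link between complex singularities and Hermite coefficients goes back to Hille [15]. Taking Lie brackets with constant vector fields is a device of control theory [16].

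## II. MODEL

### A. Network structure and ensemble output

Fix $t>0$ and let $m=\lfloor tN\rfloor$. The inputs $\mathbf x_1,\dots,\mathbf x_m$ are independent with law $\mathcal N(0,I_N/N)$. The teacher $\mathbf B$ has $|\mathbf B|^2=N$ and output $v_i=\mathbf B\cdot\mathbf x_i$. The students receive only a label $y_i$, drawn from $P(\cdot\,|v_i)$ independently for each $i$. We assume that

- there are finitely many labels, each of positive probability;
- each function $v\mapsto P(y|v)$ is log-concave;
- $\mathbb E[v|y]\ne0$ for some $y$.

Examples are $y=\operatorname{sgn}v$, any quantization of $v$ into two or more intervals, and the probit and logistic teachers.

Student $k$ has weight vector $\mathbf J^k$ and output $\mathbf J^k\cdot\mathbf x$. The ensemble averages these outputs with real weights $C_k$. As in [3], its generalization error is half the mean squared deviation from $v$ on a new input:

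$$\epsilon_g=\frac1{2N}\Big|\mathbf B-\sum_{k=1}^KC_k\mathbf J^k\Big|^2. \tag{1}$$

### B. Learning algorithm

There are $L$ orders of the examples, chosen independently of the data. Let $\theta_{i\ell}$ be the position of example $i$ in order $\ell$, divided by $m$. We assume that the empirical law of the vectors $\theta_i\in[0,1]^L$ converges to a law $\mu$, as it always does along a subsequence. The marginals of $\mu$ are uniform. For independent random orders, $\mu$ is Lebesgue measure.

Each student starts from zero and follows one order $\ell$. On meeting example $i$ it updates

$$\mathbf J^k\leftarrow\mathbf J^k+f^k(\theta_{i\ell},\,y_i,\,\mathbf J^k\cdot\mathbf x_i)\,\mathbf x_i . \tag{2}$$

The rule $f^k(\tau,y,u)$ is Lipschitz in $u$ and piecewise constant in $\tau$, with finitely many pieces. The rules, the weights, $K$ and $L$ stay fixed as $N\to\infty$.

## III. THEORY

Constants $b,c,C>0$ depend only on $t$ and $P$ unless stated otherwise.

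### A. Bayes error

For $0\le q<1$ put $V=1-q$. Let $\omega\sim\mathcal N(0,q)$ and $v-\omega\sim\mathcal N(0,V)$ be independent, and let $y\sim P(\cdot\,|v)$. Define

$$Z_y(\omega)=\int P(y|v)\frac{e^{-(v-\omega)^2/2V}}{\sqrt{2\pi V}}\,dv,\qquad 
g_q(y,\omega)=\frac{Z_y'(\omega)}{Z_y(\omega)}=\frac{\mathbb E[v-\omega\,|\,y,\omega]}{V}.$$

Primes denote derivatives in $\omega$. Bayesian batch learning with an isotropic Gaussian prior is described by [7,17]

$$q=tV\,\mathbb E g_q^2,\qquad \epsilon_B=\frac{1-q}{2}. \tag{3}$$

The proofs use (3) only as the definition of $\epsilon_B$. Colons will denote Wick products, so $:\!\omega^d\!:$ is the monic Hermite polynomial for the variance of $\omega$.

**Lemma 1.** Equation (3) has a unique solution $q\in(0,1)$. For this $q$ and $g=g_q$:

1. $\kappa:=tV^2\,\mathbb E g'^2\le q<1$.
2. $g(y,\omega)=\sum_{d\ge0}\gamma_d(y):\!\omega^d\!:/\sqrt{d!\,q^d}$, with $|\gamma_d(y)|\le Ce^{-b\sqrt d}$.
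3. For some label $y$ and all $d\ge1$, the distance in $L^2(\mathcal N(0,qV/2))$ from $g(y,\cdot)$ to the polynomials of degree less than $d$ is at least $e^{-C\sqrt d}$.

*Proof.* Given $(y,\omega)$, the law of $v$ is $1/V$-strongly log-concave. It therefore has variance at most $V$ and is sub-Gaussian about its mean $\bar v$, with variance proxy $V$. Hence

$$g_q'=-1/V+\operatorname{Var}(v|y,\omega)/V^2\in[-1/V,0].$$

Differentiating $\sum_yZ_y=1$ twice gives $\mathbb Eg_q'=-\mathbb Eg_q^2$, so

$$\mathbb E g_q'^2\le \mathbb E g_q^2/V. \tag{4}$$

Let $(\omega_q)$ be a standard Brownian motion with $\omega_1=v$. Given $v$, the bridge drift $(v-\omega_q)/(1-q)$ is a martingale. Conditioning only on $y$ and the past shows that

$$g_q(y,\omega_q)\ \text{is a martingale in }q. \tag{5}$$

Its quadratic variation is $g_q'^2\,dq$, so $\frac{d}{dq}\mathbb Eg_q^2=\mathbb Eg_q'^2$. By (4), $V\,\mathbb Eg_q^2$ is continuous and nonincreasing. It is positive at $q=0$.

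It tends to zero as $q\to1$. Indeed, for independent standard Gaussians $\zeta,\xi$,

$$\mathbb E|\sqrt V g_q|=\sum_y\mathbb E_\zeta\big|\mathbb E_\xi[\xi P(y|\sqrt q\,\zeta+\sqrt V\xi)]\big|\to0,$$

because $P(y|\cdot)$ is continuous almost everywhere, while $\mathbb E(\sqrt Vg_q)^4\le3$. Thus (3) has a unique solution, and (4) gives part 1.

For part 2, take real $\omega$ and complex $z$, and write

$$\frac{Z_y(\omega+z)}{Z_y(\omega)}=e^{zg-z^2/2V}\,\mathbb E\big[e^{z(v-\bar v)/V}\,\big|\,y,\omega\big].$$

For $|z|\le c$ the last factor is within $1/2$ of $1$, uniformly in $\omega$. Cauchy's estimate for its logarithm gives $\sup_\omega|g^{(j)}|\le C^jj!$ for $j\ge1$. By Parseval's identity, $\gamma_d^2\,d!/(d-j)!\le(C^jj!)^2$. Choosing $j$ to be a small multiple of $\sqrt d$ proves part 2.

For part 3, each $Z_y$ is entire and satisfies $|Z_y(z)|\le e^{(\operatorname{Im}z)^2/2V}$. Suppose that none has a zero. By Hadamard's theorem, each is then the exponential of a polynomial of degree at most two. Exponentials of polynomials with nonconstant differences are linearly independent. Since the $Z_y$ are positive on $\mathbb R$ and sum to one, all would be constant, which is excluded. So some $Z_y$ has a zero $z_0\notin\mathbb R$, say of multiplicity $n$.

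Let $p$ be the best approximation to $g(y,\cdot)$ of degree less than $d$, and let $e_d$ be its error. Cauchy's estimate for the generating function $e^{zw-w^2/2}$ on $|w|=\sqrt j$ gives

$$|\mathrm{He}_j(z)|/\sqrt{j!}\le C(1+j)^{1/4}e^{|z|\sqrt j}.$$

The $L^2$ norm of $p$ is bounded, so $|p|\le e^{C\sqrt d}$ on the disc $|z|\le|z_0|+2$. The function

$$F(z)=\int_0^z(pZ_y-Z_y')$$

is therefore bounded by $e^{C\sqrt d}$ on this disc, and by $Ce_d$ on $[-1,1]$. The two-constants theorem gives $|F|\le e_d^{\,c}\,e^{C\sqrt d}$ on a fixed small disc around $z_0$. But $F^{(n)}(z_0)=-Z_y^{(n)}(z_0)\neq0$, whatever $p$ is. Cauchy's estimate now gives $e_d\ge e^{-C\sqrt d}$. ∎

### B. Order parameters

We represent all limiting overlaps as inner products in one Hilbert space. Let $\nu$ be the joint law of $(\theta,v,y)$, where $\theta\sim\mu$ is independent of $(v,y)$. For a Hilbert space $H$, let $\Gamma(H)=\bigoplus_dH^{\odot d}$ be its symmetric Fock space. This is the $L^2$ space of a centered Gaussian process $W$ with $\mathbb E\,W(h)W(h')=\langle h,h'\rangle$.

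Set $H_0=\{0\}$ and $H_{n+1}=L^2(t\nu)\otimes\Gamma(H_n)$. These spaces increase, and the completion $H$ of their union satisfies

$$H=L^2(t\nu)\otimes\Gamma(H). \tag{6}$$

We read (6) in two ways.

First, an element $h\in H$ is a random variable depending on $(\theta,v,y,W)$, where $W$ is independent of $(\theta,v,y)$. The inner product is $\langle h,h'\rangle=t\,\mathbb E[hh']$.

Second, iterating (6) represents $h$ by *kernels* $h_T$, one for each finite rooted tree $T$, with an argument $(\theta,v,y)$ at each vertex. The squared norm $\|h\|^2$ is a sum over $T$ of positive constants times $\int h_T^2\,d\nu^{\otimes T}$. The $d$th Gaussian chaos corresponds to the trees whose root has $d$ children. Call the arguments *$\ell$-monotone* if every child has a smaller $\theta_\ell$ than its parent.

A weight vector will be represented by $J=(R,h)\in\mathbb R\oplus H$, with output

$$u(J)=Rv+W(h).$$

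The teacher is $B=(1,0)$, and $\mathbb E\,u(J)u(J')=\langle J,J'\rangle$.

We next construct the vector of the Bayesian learner. By (3), the map $\Phi(h)=Vg(y,qv+W(h))$ preserves the sphere $\|h\|^2=qV$. If two points of this sphere have cosine $\rho$, Hermite expansion gives

$$\langle\Phi h,\Phi h'\rangle=qV\sum_dp_d\rho^d,\qquad p_d\ge0,\quad\sum_dp_d=1,\quad\sum_d d\,p_d=\kappa.$$

Since $1-\rho^d\le d(1-\rho)$ and $\kappa<1$, the map is a contraction. Let $h^*$ be its fixed point, and put

$$J^*=(q,h^*),\qquad\omega=u(J^*),\qquad\text{so that}\quad h^*=Vg(y,\omega).$$

The kernels of $h^*$ do not depend on the times $\theta$, because $\Phi$ preserves this property. Also $p_0<1$, because $\mathbb Eg'=-\mathbb Eg^2\ne0$.

Let $\mathcal K$ be the orthogonal complement of $B-J^*=(V,-h^*)$. It consists of the vectors

$$[h]:=\big(t\,\mathbb E[gh],\,h\big),\quad h\in H,\qquad\text{with}\quad\|[h]\|^2\le\|h\|^2/V. \tag{7}$$

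It contains $J^*=[h^*]$, and $\|J^*\|^2=q$. Therefore

$$\tfrac12\|B-J\|^2=\epsilon_B+\tfrac12\|J-J^*\|^2\qquad\text{for }J\in\mathcal K. \tag{8}$$

### C. Dynamics of order parameters

We use the state evolution theorem for approximate message passing [18,19] in the following form.

> Let $X$ be an $m\times(N-1)$ matrix with independent $\mathcal N(0,1/N)$ entries. Let row $i$ carry side information $s_i$, consisting of a finite-valued variable and a real variable. Suppose that the $s_i$ are independent of $X$ and that their empirical law converges in quadratic Wasserstein distance to the law of $s$. Let finitely many functions $F_a(s,w_1,\dots,w_{a-1})$ be smooth and Lipschitz in their real arguments. Let $W_a$ be centered Gaussians independent of $s$, with $\mathbb EW_aW_b=t\,\mathbb EF_aF_b$, where expectations evaluate $F$ at $(s,W)$. Applying $F_a$ row by row, define
> $$\mathbf p_a=X^{\mathsf T}F_a-\sum_{b<a}t\,\mathbb E[\partial_bF_a]\,\mathbf p_b,\qquad \mathbf w_a=X\mathbf p_a-F_a.$$
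> Then, in probability, $\mathbf p_a\cdot\mathbf p_b/N\to t\,\mathbb EF_aF_b$, and the empirical law of the rows of $(s,\mathbf w)$ converges in the same distance to the law of $(s,W)$.

**Lemma 2.** Each student has a limit vector $J^k\in\mathcal K$ such that, in probability,

$$\mathbf B\cdot\mathbf J^k/N\to\langle B,J^k\rangle,\qquad\mathbf J^k\cdot\mathbf J^{k'}/N\to\langle J^k,J^{k'}\rangle.$$

Let $\mathcal S_\ell(\tau)$ be the set of limit vectors of students that follow order $\ell$ and whose rule vanishes after time $\tau$.

1. The kernels of a vector in $\mathcal S_\ell(1)$ vanish except at $\ell$-monotone arguments.
2. $\mathcal S_\ell(\tau)$ is closed under multiplication by real numbers.
3. Let $\sigma<\tau$, let $J\in\mathcal S_\ell(\sigma)$, and let $f(y,u)$ be smooth and Lipschitz. Put $\varphi=1\{\sigma<\theta_\ell\le\tau\}f(y,u(J))$. Then $\mathcal S_\ell(\tau)$ contains $J$ and, as $\varepsilon\to0$, vectors $J+\varepsilon[\varphi]+O(\varepsilon^2)$.

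*Proof.* In this proof, constants may depend on the rules.

*Batching.* Number the examples in the student's order, and let $D_i$ be a scalar depending on the first $i$ of them. By Cauchy–Schwarz, $|\mathbb E[D_i\mathbf x_i|\text{past}]|^2\le\mathbb E[D_i^2|\text{past}]/N$. Separating drift and martingale gives

$$\mathbb E\Big|\sum_iD_i\mathbf x_i\Big|^2\le C\sum_i\mathbb E\big[D_i^2(1+|\mathbf x_i|^2)\big]. \tag{9}$$

With Gronwall's inequality this yields $\mathbb E|\mathbf J(i)-\mathbf J(j)|^2\le C|i-j|$.

Divide time into batches of length at most $\delta$ on which the rule is constant. Within each batch, freeze the vector $\mathbf J$ that appears inside $f$. Also replace $f$ by a smooth function uniformly within $\delta$ of it, with the same Lipschitz constant. Applying (9) and Gronwall's inequality to the difference, the resulting student $\tilde{\mathbf J}$ satisfies

$$\limsup_N\mathbb E|\mathbf J-\tilde{\mathbf J}|^2/N\le C\delta. \tag{10}$$

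*Limit of batched students.* Rotate $\mathbf B$ onto the first axis, and let $X$ hold the other coordinates of the inputs. The side information consists of $v_i$, $y_i$ and the list of batches containing $i$. Let $a$ index the batches of all students, in an order consistent with each student's time.

Suppose inductively that a student enters batch $a$ with vector $(\sqrt NR,\sum_b\lambda_b\mathbf p_b)+o(\sqrt N)$, where $b$ runs over its own earlier batches. Take

$$F_a=1\{\text{batch }a\}\,f\Big(y,\,Rv+\sum_b\lambda_bw_b\Big).$$

Those earlier $F_b$ vanish on batch $a$, so $\mathbf w_b=X\mathbf p_b$ on its rows. The errors $o(\sqrt N)$ remain of that order, because $f$ is Lipschitz and the input matrix has operator norm $O(1)$. Hence $R$ increases by $t\,\mathbb E[vF_a]$, and the other coordinates increase by

$$X^{\mathsf T}F_a=\mathbf p_a+\beta\sum_b\lambda_b\mathbf p_b,\qquad\beta=t\,\mathbb E[1\{\text{batch }a\}\,\partial_uf].$$

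Represent $\mathbf p_a$ by the element $F_a\in H$, with $W_b=W(F_b)$. By state evolution, this reproduces all limiting overlaps. A batch $(\sigma,\tau]$ then sends $J=(R,h)$ to

$$(1+\beta)J+\big(t\,\mathbb E[v\varphi]-\beta R,\ \varphi\big),$$

with $\varphi$ as in part 3.

Suppose that $J\in\mathcal K$. Then $v-\omega$ is independent of $(\omega,u(J))$, and $\operatorname{Cov}(\omega,u(J))=R$. The first fact gives $\mathbb E[(v-\omega)\varphi]=V\,\mathbb E[g\varphi]$. Gaussian integration by parts in $\sum_y\mathbb E[\omega Z_y(\omega)f(y,u(J))]$ gives $t\,\mathbb E[\omega\varphi]=qt\,\mathbb E[g\varphi]+\beta R$. The update is therefore

$$J\longmapsto(1+\beta)J+[\varphi], \tag{11}$$

and the student stays in $\mathcal K$.

The chaos components of $\varphi$ are functions of $(\theta,v,y)$, supported on $\sigma<\theta_\ell\le\tau$, times tensor powers of $h$. By induction, the kernels after this batch are supported on $\ell$-monotone arguments with root time at most $\tau$.

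*Removing the batches.* Apply the above jointly to two batchings. By (10), the limit vectors are Cauchy as $\delta\to0$. Their limit has the stated overlaps and satisfies part 1. The rule $\lambda f(\tau,y,u/\lambda)$ multiplies a student by $\lambda\neq0$, and the zero rule gives $0$. This proves part 2.

For part 3, use the rule $0$ or $\varepsilon f$ on $(\sigma,\tau]$. In the second case (9) shows that the student moves by $O(\varepsilon\sqrt N)$ in $L^2$. Treating the whole interval as one batch therefore causes an error $O(\varepsilon^2\sqrt N)$. By (11), the limit is $(1+O(\varepsilon))J+\varepsilon[\varphi]+O(\varepsilon^2)$. Rescaling by part 2 completes the proof. ∎

In particular, (1) converges in probability to the value (8) at $J=\sum_kC_kJ^k$. From now on $\epsilon_g$ denotes this limit.

## IV. RESULTS

**Theorem.** Fix $t>0$ and a teacher as in Sec. II A. For the ensembles of Sec. II B:

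**(a)** Every ensemble that uses at most $L$ orders, with any number of students, satisfies
$$\epsilon_g\ge\epsilon_B+\exp\big(-C\sqrt{\log 2L}\big).$$

**(b)** For all large $K$, there is an ensemble of $K$ students with weights $C_k=1/K$ such that
$$\epsilon_g\le\epsilon_B+\exp\big(-c\sqrt{\log K}/(\log\log K)^3\big).$$

Since $K$ students use at most $K$ orders, the optimal excess error is $\exp[-(\log K)^{1/2+o(1)}]$. We prove (a) in Sec. IV A and (b) in Secs. IV B and IV C.

### A. Arbitrary orders

Let $h^*_j$ be the $j$th chaos component of $h^*$, and put $h^*_{\ge d}=\sum_{j\ge d}h^*_j$. Let $1_\ell$ denote restriction of kernels to $\ell$-monotone arguments.

On a tree with at least two vertices, the $\ell$-monotone arguments have probability at most $1/2$. The kernels of $h^*$ do not depend on the times, so

$$\|1_\ell h^*\|^2\le\eta\|h^*\|^2,\qquad\eta=(1+p_0)/2<1.$$

The number $\eta$ does not depend on $\mu$ or $L$.

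The component $h_j^*$ is a function of $(v,y)$ times $(h^*)^{\otimes j}$. For its arguments to be $\ell$-monotone, those of all $j$ subtrees of the root must be. Hence $\|1_\ell h_j^*\|^2\le\eta^j\|h^*_j\|^2$.

By Lemma 2, the kernels of the ensemble vector $J=(R,h)$ vanish at arguments that are monotone for none of the orders. A union bound gives

$$\|J-J^*\|^2\ge\|h-h^*\|^2\ge(1-L\eta^d)\,\|h^*_{\ge d}\|^2. \tag{12}$$

Now $\|h^*_{\ge d}\|^2/(tV^2)$ is the average over $(v,y)$ of the squared distance, in $L^2(\mathcal N(qv,qV))$, from $g(y,\cdot)$ to the polynomials of degree less than $d$. Keep only the label of Lemma 1(3), and a bounded range of $v$ in which that label has positive probability. In this range, the density of $\mathcal N(qv,qV)$ is at least a constant times that of $\mathcal N(0,qV/2)$. Therefore

$$\|h^*_{\ge d}\|^2\ge e^{-C\sqrt d}.$$

Take $d=\lceil\log(2L)/\log(1/\eta)\rceil$ in (12) and apply (8). This proves (a). ∎

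### B. Polynomial approximation of the Bayes vector

For $d\ge0$ and a label $a$, define a symmetric $d$-linear map on $\mathcal K$ by

$$S_{d,a}(J_1,\dots,J_d)=\sqrt{\frac{V}{t\,d!}}\ \big[1\{y=a\}:\!u(J_1)\cdots u(J_d)\!:\big]. \tag{13}$$

By (7), its norm is at most one. For $d=0$ it is a constant vector.

An *expression* $E$ is a vector obtained by composing these maps along a finite tree, with constants at the leaves. Its size $|E|$ is the number of vertices, and $\|E\|\le1$. Say that $J$ has *complexity at most $s$* if it is a finite sum

$$J=\sum_Ec_EE,\qquad|E|\le s,\qquad\sum_E|c_E|\le e^s.$$

Let $s(M)$ be the least positive integer $s$ such that some vector of complexity at most $s$ lies within $e^{-M}$ of $J^*$.

**Lemma 3.** $s(M)\le CM^2\log^5M$ for $M\ge2$.

Iterating a polynomial version of the fixed-point equation would give expressions of size at least exponential in $M$. We avoid this by grading the equation with a complex parameter and truncating the Taylor series of its solution.

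*Proof.* *Step 1: $s(M)$ is finite.* Let $\mathcal C$ be the closed span of all expressions. Let $J$ be the projection of $J^*$ onto $\mathcal C$. It is also the projection of $B$, since $\mathcal C\subset\mathcal K$. Put $q'=\|J\|^2\le q$. Then $(u(J),\omega,v)$ has the law of Brownian motion at times $q',q,1$.

The space $\mathcal C$ is closed under the maps (13). By Hermite expansion, it contains $[\varphi]$ for $\varphi=g_{q'}(y,u(J))$. Put $\alpha=t\,\mathbb Eg_{q'}^2>0$. By (5) and (7),

$$\langle B,[\varphi]\rangle=\alpha,\qquad\|[\varphi]\|^2=\alpha^2+\alpha.$$

Hence $q'\ge\alpha/(1+\alpha)$, that is, $q'\ge t(1-q')\,\mathbb Eg_{q'}^2$. The right side is nonincreasing in $q'$, so it is at least $q$. Thus $q'=q$ and $J^*\in\mathcal C$.

*Step 2: a graded fixed-point equation.* Define

$$T_d(J_1,\dots,J_d)=\Big[\frac{V\gamma_d(y)}{\sqrt{d!\,q^d}}:\!u(J_1)\cdots u(J_d)\!:\Big].$$

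This is a combination of the $S_{d,a}$ whose coefficients have absolute sum at most $Ce^{-b\sqrt d}q^{-d/2}$. By Lemma 1(2),

$$J^*=\sum_dT_d(J^*,\dots,J^*).$$

Put $A\Delta=\sum_dd\,T_d(J^*,\dots,J^*,\Delta)$, and let $\mathcal K_0$ be the orthogonal complement of $J^*$ in $\mathcal K$. For $\Delta\in\mathcal K_0$, the output $u(\Delta)$ is independent of $(v,y,\omega)$. Therefore

$$A\Delta=[Vg'\,u(\Delta)],\qquad\|A\Delta\|^2=\kappa\|\Delta\|^2. \tag{14}$$

Complexify these spaces and fix $r\in(1,2)$ with $r\sqrt\kappa<1$. For large $M$, put

$$\delta=M^{-3},\quad D=\lceil(4M/b)^2\rceil,\quad\lambda=\lceil(8/b)\log M\rceil,\quad m_d=\lceil\sqrt{d+1}/\lambda\rceil,$$

and define

$$\mathcal T_z(J)=\sum_{d\le D}z^{m_d}\,T_d(J,\dots,J),\qquad|z|\le r.$$

We have $m_d=1$ for $d<\lambda^2$, and $r^{m_d}\le Ce^{b\sqrt d/4}$ for all $d$. Summing the tails gives

$$\|\mathcal T_z(J^*)-zJ^*\|+\|\mathcal T_z'(J^*)-zA\|\le\delta,\qquad\|\mathcal T_1(J^*)-J^*\|\le Ce^{-2M}, \tag{15}$$

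where the prime now denotes the derivative in $J$. On the ball $\|J-J^*\|\le\sqrt q/D$ we have $\|J\|^dq^{-d/2}\le e$ for $d\le D$. So the first two derivatives of $\mathcal T_z$ are bounded there by a constant.

Take a vector of complexity at most $s(3\log M)$ within $\delta$ of $J^*$. Rescale it by a factor $1+O(\delta)$ to obtain $Y$ with $\langle J^*,Y\rangle=q$. Then $\|Y-J^*\|=O(\delta)$, and $Y$ has complexity at most $s_0=s(3\log M)+1$. The map

$$\Pi J=J-\langle J^*,J\rangle\,Y/q$$

takes values in $\mathcal K_0$ and is within $O(\delta)$ of the orthogonal projection onto it. Consider the equation

$$\Delta=\Pi\,\mathcal T_z(Y+\Delta),\qquad\Delta\in\mathcal K_0. \tag{16}$$

At $\Delta=0$ its right side is $O(\delta)$. Since $\delta D\to0$, equations (14) and (15) show that its Lipschitz constant on any ball of radius $O(\delta)$ is at most $r\sqrt\kappa+O(\delta)$. It is thus a contraction of a ball of radius $C\delta$, uniformly in $|z|\le r$. The solution $\Delta(z)$ is a uniform limit of polynomials in $z$, so it is holomorphic and bounded in $|z|<r$.

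At $z=1$, the vector $J^*-Y=\Pi J^*$ solves (16) up to $O(e^{-2M})$. Hence $Y+\Delta(1)=J^*+O(e^{-2M})$. Truncate the Taylor series of $\Delta$ at order $I=\lceil2M/\log r\rceil$. By Cauchy's estimate this changes $\Delta(1)$ by $O(e^{-2M})$. For large $M$, we obtain a real vector within $e^{-M}$ of $J^*$.

*Step 3: its complexity.* By (16), the coefficient of $z^i$ is a sum over plane trees. Each vertex is either a leaf $Y$ or an operation $\Pi T_d$ with $d$ children, and the numbers $m_d$ of the operations sum to $i$. For $i\le I$, the number of vertices is at most

$$\sum(d+1)\le\lambda^2\sum m_d^2\le\lambda^2I^2=:n.$$

There are at most $8^n$ such trees.

Each $T_d$ contributes one to the size and a factor at most $C^{d+1}$ to the absolute sum of the coefficients. Each $Y$ or $\Pi$ contributes at most $s_0$ to the size and a factor at most $Ce^{s_0}$. The total complexity is therefore at most $Cns_0$. This proves

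$$s(M)\le CM^2(\log M)^2\,s(3\log M)$$

for large $M$. With Step 1, induction gives $s(M)\le CM^3$. Substituting this bound on the right proves the lemma. ∎

### C. Independent random orders

An expression combines several intermediate vectors, whereas a student holds only one. The next lemma shows that averaging over orders removes this obstacle.

**Lemma 4.** Take $L$ independent random orders, and let $J$ have complexity at most $s$, where $s\ge2$. There is a linear combination of at most $LC^s$ students whose limit vector is within $s^{Cs}/\sqrt L$ of $J$.

*Proof.* *Step 1: expressions as words.* On continuous polynomial maps $G:\mathcal K\to\mathcal K$, define the derivations

$$(X_{d,a}G)(J)=G'(J)\,S_{d,a}(J,\dots,J),\qquad(\partial_EG)(J)=G'(J)\,E.$$

Write $\operatorname{ad}(\partial)X=\partial X-X\partial$. Commuting with a constant vector field differentiates the coefficient of $X$, so

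$$\operatorname{ad}(\partial_{E_1})\cdots\operatorname{ad}(\partial_{E_d})\,X_{d,a}=d!\ \partial_{S_{d,a}(E_1,\dots,E_d)}.$$

Also $E=(\partial_E\,\mathrm{id})(0)$. By induction, an expression of size $n$ is a combination, with coefficients of absolute sum at most $2^{n-1}$, of *words*

$$(X_{d_1,a_1}\cdots X_{d_n,a_n}\,\mathrm{id})(0),\qquad\sum_jd_j=n-1. \tag{17}$$

There are at most $C^s$ such words with $n\le s$. By Leibniz's rule, each is a sum of at most $(n-1)!$ expressions, one for each admissible assignment of the first $n-1$ letters to the argument slots.

*Step 2: students realize words.* For order $\ell$, modify the $j$th letter of (17) by inserting the factor

$$n\cdot1\{(j-1)/n<\theta_\ell\le j/n\} \tag{18}$$

inside the bracket in (13). Call the modified derivation $\hat X_j$. Put $G_n=\mathrm{id}$ and $G_{j-1}=\hat X_jG_j$, so that the modified word is $G_0(0)$.

We claim that for each $J\in\mathcal S_\ell(j/n)$, the vector $G_j(J)$ is a limit of linear combinations of $2^{n-j}$ elements of $\mathcal S_\ell(1)$. This is clear for $j=n$. Assume it for $j$, and let $J\in\mathcal S_\ell((j-1)/n)$. By Lemma 2(3), both $J$ and a vector $J_\varepsilon=J+\varepsilon[\varphi]+O(\varepsilon^2)$ lie in $\mathcal S_\ell(j/n)$. Moreover,

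$$\frac{G_j(J_\varepsilon)-G_j(J)}\varepsilon\longrightarrow G_j'(J)[\varphi].$$

Since $:\!u(J)^d\!:$ is a polynomial in $u(J)$, smooth Lipschitz rules bring $[\varphi]$ arbitrarily close to the vector field of $\hat X_j$ at $J$. This proves the claim for $j-1$.

Thus $2^n$ students approximate a modified word to any accuracy. Write the given vector $J$ as a combination of words, and let $\hat J^\ell$ be the same combination of modified words. At most $C^s$ students following order $\ell$ approximate $\hat J^\ell$ to any accuracy. Each modified map has norm at most $\sqrt n$, so

$$\|\hat J^\ell\|\le e^s\,2^s\,s!\,s^{s/2}\le s^{Cs}.$$

*Step 3: averaging removes the time windows.* The Wick generating function satisfies

$$\mathbb E\big[1\{y=a\}:\!e^{u(J_1)}\!:\ :\!e^{u(J_2)}\!:\big]=e^{\langle J_1,J_2\rangle}\,\mathbb E\,P(a\,|\,v+R_1+R_2).$$

Consider two vectors of the form (13). By this identity, the inner product of their $H$-components depends on their arguments only through the overlaps with $B$ and the inner products between the two lists of arguments. Inner products within one list do not enter. The first coordinate in (7) depends only on the covariances of the arguments' outputs with $v$ and $\omega$. In $\mathcal K$, both covariances equal the overlap with $B$.

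The factors (18) have mean one, and factors from different orders are independent. Induction on size therefore shows that the modification leaves unchanged

- the overlap of an expression with $B$;
- its inner product with an unmodified expression;
- the inner product of two expressions modified in different orders.

Hence $\langle\hat J^\ell,J\rangle=\langle\hat J^\ell,\hat J^{\ell'}\rangle=\|J\|^2$ for $\ell\ne\ell'$, and

$$\Big\|\frac1L\sum_\ell\hat J^\ell-J\Big\|^2=\frac1{L^2}\sum_\ell\big(\|\hat J^\ell\|^2-\|J\|^2\big)\le\frac{s^{Cs}}{L}.$$

Together with Step 2, this proves the lemma. ∎

To prove (b), take a vector within $e^{-M}$ of $J^*$ of complexity at most $s=\lceil CM^2\log^5M\rceil$, as provided by Lemma 3. Apply Lemma 4 with $L=\lceil e^{2M}s^{2Cs}\rceil$. The resulting combination lies within $2e^{-M}$ of $J^*$ and uses at most $\exp(CM^2\log^6M)$ students. By (8), its excess error is at most $2e^{-2M}$.

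Choose $M=c\sqrt{\log K}/(\log\log K)^3$ with $c$ small, so that at most $K$ students are used. Add students with the zero rule until there are exactly $K$. By Lemma 2(2), the coefficients can be absorbed into the rules, leaving the weights $C_k=1/K$. This proves (b). ∎

## V. CONCLUSION

We have analyzed on-line ensembles whose students read the same examples in different orders. For informative teachers with finitely many log-concave labels, an average of isolated one-pass students can approach the Bayes error at every fixed $t$. For the sign teacher, the direction cosine of these ensembles tends to $\sqrt q$, so their classification error tends to the Bayes value $\arccos(\sqrt q)/\pi$. The factor of two between on-line and batch learning is thus removed without communication during training.

The optimal excess error is $\exp[-(\log K)^{1/2+o(1)}]$. A complex zero of $Z_y$ forces the Bayes vector to have weight at least $e^{-C\sqrt d}$ in Hermite degrees $d$ and above. One order reaches only an exponentially small fraction of that weight, so $K$ orders miss most of it once $d$ exceeds a constant times $\log K$.

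Our two bounds differ by a factor $(\log\log K)^3$ in the exponent, and we have not closed this gap. The construction uses rules tuned to $t$ and $P$, with large cancellations between students, and we have not estimated how large $N$ must be for a given $K$. It also remains open how close to the Bayes error an ensemble can come when all students use the same rule.

## References

[1] L. Breiman, Machine Learning **24**, 123 (1996).

[2] A. Krogh and P. Sollich, Phys. Rev. E **55**, 811 (1997).

[3] K. Hara and M. Okada, "Ensemble learning of linear perceptrons; Online learning theory," arXiv:cond-mat/0402069.

[4] R. Urbanczik, Phys. Rev. E **62**, 1448 (2000).

[5] S. Miyoshi, K. Hara and M. Okada, Phys. Rev. E **71**, 036116 (2005).

[6] O. Kinouchi and N. Caticha, J. Phys. A **25**, 6243 (1992).

[7] M. Opper and D. Haussler, Phys. Rev. Lett. **66**, 2677 (1991).

[8] J. Lok, R. Sonthalia and E. Rebrova, "Error dynamics of mini-batch gradient descent with random reshuffling for least squares regression," arXiv:2406.03696.

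[9] C. De Sa, T. D. Ahle, Y. Bulatov and C. Ré, "Stochastic optimization under power-law spectra: tight bounds and shuffling analysis," arXiv:2609.36271.

[10] Z. Yang, Y. Miao and B. Bordelon, "A scaling theory of multi-epoch pretraining: late-time overfitting and ensembling," arXiv:2611.03590.

[11] M. Celentano, A. Montanari and Y. Wu, "The estimation error of general first order methods," COLT (2020).

[12] A. Montanari and Y. Wu, "Statistically optimal first order algorithms: a proof via orthogonalization," arXiv:2201.05101.

[13] A. Montanari and A. S. Wein, "Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation," arXiv:2212.06996.

[14] C. Jones and L. Pesenti, "Fourier analysis of iterative algorithms," arXiv:2404.07881.

[15] E. Hille, Trans. Amer. Math. Soc. **47**, 80 (1940).

[16] V. Jurdjevic and I. Kupka, "Polynomial control systems," Math. Ann. **272**, 361 (1985).

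[17] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Proc. Natl. Acad. Sci. USA **116**, 5451 (2019).

[18] A. Javanmard and A. Montanari, Information and Inference **2**, 115 (2013).

[19] C. Gerbelot and R. Berthier, "Graph-based approximate message passing iterations," Information and Inference **12**, 2562 (2023).
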